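# Supervised Matrix Factorization without Regularization: Optimal Local Curvature and Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) fits a low-rank factorization and a classifier through one non-convex objective with factor-wise constraints. Lee, Lyu and Yao (2024) obtained local strong convexity by adding $L_2$-penalties that grow with the sample size $n$, and proved a sublinear rate for block coordinate descent (BCD). We show that no penalty is needed in the large-sample regime. Suppose that the dimensions are fixed, the data carry Gaussian noise, the constraints are semialgebraic, and the codes lie in a convex body without continuous symmetry, such as a bounded nonnegative orthant. Then, with high probability, the unregularized objective has only polylogarithmically many stationary points with a well-conditioned factor matrix. Every local minimizer among them has curvature $\tilde\Omega(\sqrt n)$ on the feasible set and is stable in all four factors. As long as the factor matrix stays well conditioned, BCD finds an $\varepsilon$-stationary point in $\tilde O(\sqrt n\log(1/\varepsilon))$ iterations. Both bounds are optimal up to powers of $\log n$. The population loss may be arbitrarily degenerate.

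## 1. Introduction

High-dimensional observations are often compressed before they are classified. Matrix factorization does this by writing the data matrix as $X\approx WH$, and constraints such as nonnegativity make the factors interpretable (Lee & Seung, 1999). *Supervised matrix factorization* (SMF) trains the factorization together with a logistic classifier, so that the labels influence which factors are learned (Mairal et al., 2008).

The SMF objective is unchanged by a change of basis in the latent space, which makes it hard to bound its curvature from below. Lee, Lyu and Yao (2024) addressed this with $L_2$-regularization. Their Theorem 4.3 gives penalty weights that make the Hessian block diagonally dominant. For large $n$, the weight on $H$ has order $\sqrt n$, although the curvature of the loss in a single column of $H$ has order one. Their Theorem 4.4 shows that *block coordinate descent* (BCD) on the unpenalized objective has stationarity gap $O(T^{-1/2}\log T)$ after $T$ iterations.

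This paper determines how much curvature is present without a penalty. The constraint on the codes breaks the change-of-basis symmetry, and the noise in the data then forces a definite amount of curvature.

### 1.1. Contributions

- **Landscape with no regularization.** Every well-conditioned stationary point satisfies an error bound. Every such local minimizer has quadratic growth with modulus $\tilde\Omega(\sqrt n)$ and is stable in all four factors. This holds for every tuning parameter and every positive noise level (Theorem 4.4).
- **Linear convergence of BCD.** The iteration complexity becomes $\tilde O(\sqrt n\log(1/\varepsilon))$, with no warm start near a solution (Theorem 4.5).
- **Optimality.** The power $\sqrt n$ cannot be improved in either result (Theorem 4.6).
- **Arbitrary data and constraints.** Even without our assumptions, an elementary estimate lowers the required weight on $H$ from order $\sqrt n$ to order one (Proposition 4.3).

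### 1.2. Related works

Lee et al. (2023) proved exponential convergence for SMF with a different algorithm, which runs in a lifted space. It needs a condition number below three and does not handle factor-wise constraints. Recent results on Kurdyka–Łojasiewicz exponents (Josz & Ouyang, 2026) and benign landscapes (McRae & Zhang, 2026) treat unconstrained factorizations. With constraints, BCD converges under the Kurdyka–Łojasiewicz inequality (Xu & Yin, 2013; Bolte et al., 2014), at a rate governed by an unknown exponent. An error bound makes the rate linear (Luo & Tseng, 1993).

Semialgebraic problems become nondegenerate after almost every linear perturbation (Drusvyatskiy et al., 2016). That result changes the objective and gives no modulus. Mei et al. (2018) transfer nondegeneracy from a population risk to an empirical risk, assuming that the former is strongly Morse. Li et al. (2019) relate the two landscapes under a weaker hypothesis on the population risk. We assume nothing about the population curvature, and our empirical loss is not twice differentiable once the codes are eliminated.

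Our proof combines two existing ideas. One is to count critical points through the density of the gradient, as in the Kac–Rice analyses of Maillard et al. (2020) and Montanari and Saeed (2026). The other is the method of Yomdin (1983), which controls near-critical values by polynomial approximation. We implement it with the parametrization theorem of Binyamini and Novikov (2019). The main step is to parametrize the graph of the population gradient after magnifying it by $\sqrt n$, which makes the power of $n$ independent of the dimension.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\sigma_i$ for the $i$th largest singular value. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and its normal cone is $\mathcal N_{\mathcal C}$. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

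The constants $C,c>0$ may change between occurrences. They depend on the dimensions, the constraint sets, and the parameters $\xi,\sigma,\sigma',B,\delta,A_0$ introduced below, but never on $n$, $\varepsilon$ or $\zeta$. The symbol $\Lambda$ denotes any quantity of the form $C(\log n)^C$, and $\tilde O,\tilde\Omega$ hide such factors. Throughout, $n\ge3$.

### 2.2. Model formulation

We observe $(x_j,x_j',y_j)\in\mathbb R^p\times\mathbb R^q\times\{0,\dots,\kappa\}$ for $j\le n$. Let $X$ and $X_{\rm aux}$ have columns $x_j$ and $x_j'$, and fix $r\le p$. The parameter $Z=(W,H,\beta,\Gamma)$ consists of $W\in\mathbb R^{p\times r}$, $H=[h_1,\dots,h_n]\in\mathbb R^{r\times n}$, $\beta\in\mathbb R^{r\times\kappa}$ and $\Gamma\in\mathbb R^{q\times\kappa}$. For a tuning parameter $\xi>0$, SMF minimizes

$$f(Z)=\xi\|X-WH\|^2+\sum_{j=1}^n\ell(y_j,a_j)$$

over $\mathcal Z=\mathcal C_1\times\mathcal C_2\times\mathcal C_3\times\mathcal C_4$, where

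$$\ell(y,a)=\log\Big(1+\sum_{i=1}^\kappa e^{a[i]}\Big)-a[y],\qquad 
a_j=\begin{cases}\beta^TW^Tx_j+\Gamma^Tx_j'&\text{(SMF-W)},\\ \beta^Th_j+\Gamma^Tx_j'&\text{(SMF-H)},\end{cases}$$

and $a[0]=0$. Derivatives of $\ell$ are taken in $a$. We have $\ell\ge0$ and $0\preceq\nabla^2\ell\preceq\alpha I$, with $\alpha=1/4$ if $\kappa=1$ and $\alpha=1/2$ otherwise. The regularized objective is

$$F(Z)=f(Z)+\tfrac12\big(\lambda_1\|W\|^2+\lambda_2\|H\|^2+\lambda_3\|\beta\|^2+\lambda_4\|\Gamma\|^2\big).$$

Put $\theta=(W,\beta,\Gamma)\in\mathbb R^d$, where $d=pr+r\kappa+q\kappa$, and $\Theta=\mathcal C_1\times\mathcal C_3\times\mathcal C_4$. Since $H$ has $n$ columns, we use the norm

$$\|Z\|_n^2=\|\theta\|^2+\|H\|^2/n.$$

Let $g$ be $f/n$ written in the coordinates $(\theta,H/\sqrt n)$, in which $\|\cdot\|_n$ is Euclidean. In these coordinates, define

$$S(Z)=\operatorname{dist}\big(0,\nabla g(Z)+\mathcal N_{\mathcal Z}(Z)\big).$$

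A point is *stationary* if $S(Z)=0$. The measure used by Lee et al. (2024) satisfies

$$\operatorname{Gap}(Z):=\sup_{Z'\in\mathcal Z,\ \|Z'-Z\|\le1}\langle-\nabla f(Z),Z'-Z\rangle\le nS(Z).\tag{1}$$

## 3. Methods

### 3.1. Sketch of the idea without supervision

Suppose that each code lies in a convex body $K$. Minimizing over the codes leaves $\varphi(W)=n^{-1}\sum_j\operatorname{dist}(x_j,WK)^2$. Its mean $\bar\varphi$ can be flat in some directions, so concentration alone gives no curvature. We instead bound the size of the set on which $\|\nabla\varphi\|\le\varepsilon$. Write $t=\varepsilon\sqrt n\le1$, and ignore logarithms and the constraint on $W$.

First, $\sqrt n(\nabla\varphi-\nabla\bar\varphi)$ is bounded and Lipschitz. So only a bounded part of the graph of $\sqrt n\nabla\bar\varphi$ matters. Second, $\bar\varphi$ is locally very close to a polynomial of degree $\log n$. That part of the graph can therefore be cut into $t^{-d}$ pieces of diameter $t$, however steep it is. Third, if $K$ has no continuous symmetry, then $\sqrt n\nabla\varphi(W)$ has a bounded density outside a rare event. Each piece then contains a near-stationary point with probability $O(t^d)$.

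The two powers of $t$ cancel. At every scale, the near-stationary set is covered by $O(1)$ pieces of diameter $\varepsilon\sqrt n$ in expectation. Both the curvature bound and the iteration bound follow from this.

### 3.2. The BCD algorithm

We study Algorithms 1 and 2 of Lee et al. (2024). One iteration visits the blocks $W,H,\beta,\Gamma$ in order and performs

$$Z^{(i)}\leftarrow\Pi_{\mathcal C_i}\big(Z^{(i)}-\eta_i\nabla_if(Z)\big).$$

The block gradients have the following Lipschitz constants, evaluated at the current point.

| | $L_1$ | $L_2$ | $L_3$ | $L_4$ |
|---|---|---|---|---|
| SMF-W | $\alpha\lVert\beta\rVert_2^2\lVert X\rVert_2^2+2\xi\lVert H\rVert_2^2$ | $2\xi\lVert W\rVert_2^2$ | $\alpha\lVert W\rVert_2^2\lVert X\rVert_2^2$ | $\alpha\lVert X_{\rm aux}\rVert_2^2$ |
| SMF-H | $2\xi\lVert H\rVert_2^2$ | $\alpha\lVert\beta\rVert_2^2+2\xi\lVert W\rVert_2^2$ | $\alpha\lVert H\rVert_2^2$ | $\alpha\lVert X_{\rm aux}\rVert_2^2$ |

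Fix $A_0\ge2$ and let $(n_1,n_2,n_3,n_4)=(n,1,n,n)$. The step sizes may vary arbitrarily between iterations, subject to

$$\max\{L_i,\ n_i/A_0\}\le\eta_i^{-1}\le A_0(L_i+n_i).\tag{2}$$

A *run* is a sequence $(Z_k)_{k\ge0}$ obtained in this way from any $Z_0\in\mathcal Z$. The initial point and the step sizes may depend on the data.

## 4. Statement of results

### 4.1. Assumptions

**Assumption 4.1** (Constraints). The sets $\mathcal C_1,\mathcal C_3,\mathcal C_4$ are nonempty, compact, convex and semialgebraic. Also $\mathcal C_2=K^n$, where $K\subset\mathbb R^r$ is compact, convex and semialgebraic, has nonempty interior, and is mapped onto itself by only finitely many linear maps. The sets $\mathcal C_1,\mathcal C_3,\mathcal C_4,K$ do not depend on $n$.

Every full-dimensional polytope is an admissible $K$, because a linear symmetry permutes its vertices and these span $\mathbb R^r$. The choice $K=[0,R]^r$ with $W\ge0$ gives supervised nonnegative matrix factorization on a bounded orthant.

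**Assumption 4.2** (Noisy data). The observations are independent. For some $\sigma,\sigma',B>0$, the vector $z_j=(x_j,x_j')$ is Gaussian with covariance $\operatorname{diag}(\sigma^2I_p,\sigma'^2I_q)$ and mean of norm at most $B$, and

$$\mathbb P(y_j=y\mid z_j)\ge e^{-B(1+\|z_j\|)}\qquad\text{for every label }y.$$

For SMF-H, the conditional law of $y_j$ depends on $z_j$ only through $x_j'$.

This includes the generative SMF-W model of Lee et al. (2024, eq. (16)) with bounded true parameters. The means need not have low rank, and the labels need not follow a logistic model.

### 4.2. How much regularization is needed?

We first record what a direct Hessian estimate gives, with neither assumption.

**Proposition 4.3.** *Consider SMF-W with arbitrary data, at any $Z$ with $\sigma_r(H)>0$. Then $\nabla^2F(Z)\succeq\min_i(\lambda_i-\lambda_i^\circ)I$, where*

$$\lambda_1^\circ=-\frac{\xi\sigma_r(H)^2}2,\qquad\lambda_2^\circ=2\xi\|W\|_2^2+\frac{16\xi\|WH-X\|_2^2}{\sigma_r(H)^2},$$

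$$\lambda_3^\circ=\frac{4\big\|\sum_jx_j\nabla\ell(y_j,a_j)^T\big\|_2^2}{\xi\sigma_r(H)^2},\qquad\lambda_4^\circ=0.$$

When $W$ is bounded, $\sigma_r(H)^2\asymp n$ and $\|WH-X\|_2^2=O(n)$, we get $\lambda_2^\circ=O(1)$. The threshold of Lee et al. (2024, Theorem 4.3) has order $\sqrt n$ there. Our main theorem removes all four penalties.

**Theorem 4.4** (Unregularized local landscape). *Consider SMF-W or SMF-H under Assumptions 4.1 and 4.2, with any $\xi>0$. Fix $\delta>0$. There is a constant $C$ with the following property. For $\zeta\in(0,1)$, put*

$$M=\frac{C(\log n)^C}{\zeta},\qquad\rho=\frac{\sqrt n}{M}.$$

*With probability at least $1-\zeta-C/n$, the following hold simultaneously.*

**(i)** *There are at most $M$ stationary points $Z_\star$ with $\sigma_r(W_\star)\ge\delta$.*

**(ii)** *For each such $Z_\star$ and all feasible $Z$ near it, $nS(Z)\ge\rho\|Z-Z_\star\|_n$.*

**(iii)** *If such a $Z_\star$ is a local minimizer, then for all feasible $Z$ near it,*

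$$f(Z)\ge f(Z_\star)+\rho\|Z-Z_\star\|_n^2.$$

**(iv)** *In the situation of (iii), for all sufficiently small $\lambda_1,\dots,\lambda_4\ge0$, the function $F$ has a local minimizer $Z'$ on $\mathcal Z$ with*

$$\|Z'-Z_\star\|_n\le\frac{\lambda_1\|W_\star\|+\sqrt n\,\lambda_2\|H_\star\|+\lambda_3\|\beta_\star\|+\lambda_4\|\Gamma_\star\|}{\rho}.$$

Part (iii) is the constrained form of local strong convexity. It implies $\nabla^2f(Z_\star)[\dot Z,\dot Z]\ge2\rho\|\dot Z\|_n^2$ for every feasible direction $\dot Z$ along which the first derivative vanishes.

Part (iv) replaces Theorem 4.3(iii) of Lee et al. (2024). It needs neither large $\xi$ nor small factors, and the bound tends to zero with the penalty. We do not retain their assertion that $W_\star$ stays exactly fixed when $\lambda_1=0$, because it cannot hold in general. Suppose that $W_\star$ is interior to $\mathcal C_1$, that $\mathcal C_2$ and $\mathcal C_3$ contain $0$, and that $\lambda_1=0<\lambda_2$. Then replacing $(W_\star,H,\beta)$ by $(tW_\star,H/t,\beta/t)$, with $t$ slightly above $1$, decreases $F$ for SMF-W whenever $H\neq0$.

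### 4.3. How fast does BCD converge?

**Theorem 4.5** (Iteration complexity). *Work in the setting of Theorem 4.4, with $C$ large enough.*

**(i)** *Fix $\varepsilon\in(0,1)$. With probability at least $1-\zeta-C/n$, every run satisfies*

$$\#\{k\ge1:\sigma_r(W_k)\ge\delta,\ S(Z_k)>\varepsilon\}\le M\min\Big\{\frac1\varepsilon,\ \sqrt n\log\frac2\varepsilon\Big\}.$$

**(ii)** *With probability at least $1-\zeta-C/n$, every run with $\sigma_r(W_k)\ge\delta$ for all large $k$ converges to a stationary point at a geometric rate.*

By (1), a run that keeps $\sigma_r(W_k)\ge\delta$ has $\operatorname{Gap}(Z_k)\le\varepsilon$ at all but $M\sqrt n\log(2n/\varepsilon)$ iterations. The rate $O(T^{-1/2}\log T)$ of Lee et al. (2024) gives one such iterate within $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ iterations. Their stated count $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ corresponds to that rate when $\varepsilon$ bounds the squared gap.

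### 4.4. Can the bounds be improved?

**Theorem 4.6** (Optimality). *Let $p=2$, $r=\kappa=\xi=1$, $q=0$, $K=[-1,1]$ and $\mathcal C_3=\{0\}$, and let $\mathcal C_1$ be the unit disc. Let the $x_j$ be independent standard Gaussian vectors and the labels independent fair coins. For large $n$, the following hold with probability at least $0.9$.*

**(i)** *There is a global minimizer with $\sigma_1(W_\star)=1$ at which the inequality in Theorem 4.4(iii) fails for every $\rho>C\sqrt n$.*

**(ii)** *There is a run with $\sigma_1(W_k)=1$ and $\operatorname{Gap}(Z_k)\ge ce^{-Ck/\sqrt n}$ for all $k$. It needs at least $c\sqrt n\log(c/\varepsilon)$ iterations to reach gap $\varepsilon$.*

Proposition 4.3 and Theorem 4.4 are proved in Appendix C, and Theorems 4.5 and 4.6 in Appendix D.

## 5. Examples and Applications

The condition $\sigma_r(W_k)\ge\delta$ can be certified at the initial point. Let $R_K=\max_{h\in K}\|h\|$ and $e_r(X)=(\sum_{i\ge r}\sigma_i(X)^2)^{1/2}$.

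**Proposition 5.1.** *If $\sqrt{f(Z_0)/\xi}\le e_r(X)-\delta R_K\sqrt n$, then every feasible $Z$ with $f(Z)\le f(Z_0)$ has $\sigma_r(W)\ge\delta$. This includes all global minimizers and all iterates of runs started at $Z_0$.*

*Proof.* If $\sigma_r(W)<\delta$, some $W'$ of rank below $r$ has $\|W-W'\|_2<\delta$. Then

$$\sqrt{f(Z)/\xi}\ge\|X-WH\|>\|X-W'H\|-\delta R_K\sqrt n\ge e_r(X)-\delta R_K\sqrt n.$$

The claim about runs holds because BCD never increases $f$. ∎

For example, suppose that $X$ equals $W_\star H_\star$ plus noise, with feasible true parameters and $\sigma_r(W_\star H_\star)\ge s_0\sqrt n$. With high probability the noise has norm $O(\sigma\sqrt n)$ and the logistic term is $O(n)$. For small $\sigma$ and large $\xi$, the true parameter then satisfies the hypothesis with $\delta=s_0/(2R_K)$.

Neither structural condition in Theorem 4.4 can be dropped.

**Continuous symmetry.** If $K$ has infinitely many linear symmetries, they form a compact Lie group with a nontrivial one-parameter subgroup $G_t$. Choose $\mathcal C_1$ and $\mathcal C_3$ to be invariant ellipsoids. The curve $(WG_t^{-1},G_tH,G_t\beta,\Gamma)$ is feasible and preserves the SMF-W objective. So no local minimizer with $W$ of full rank is strict.

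**Rank deficiency.** Take $p=r=2$, $q=0$, $\mathcal C_1=\{\operatorname{diag}(1,0)\}$, $\mathcal C_3=\{0\}$ and $K=\{h:h[1]^4+h[2]^4\le1\}$. A sample with $x_j[1]>1$ has optimal code $(1,0)$. Moving this code to $((1-t^4)^{1/4},t)$ increases $f$ by only $O(t^4)$.

## 6. Conclusion and Limitations

For noisy data in the large-sample regime, constrained SMF has local curvature of order at least $\sqrt n$, up to logarithms, without regularization. BCD converges linearly, and the dependence on $n$ in both statements is optimal.

The main theorems fix the dimensions, so they do not address the regime $p\gg n$ that Lee et al. (2024) also discuss. Their constants come partly from compactness and may be large when the noise is small. The constraint on $H$ must act column by column, which excludes a Frobenius ball. We do not bound the radius of the neighborhoods in Theorem 4.4, although Theorem 4.5(i) does not depend on it. We do not claim that BCD finds a global minimizer.

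---

# Supplementary Material

## A. Preliminaries

We use the following known facts.

**(F1) Minty's parametrization.** For a nonempty closed convex set $\mathcal C\subset\mathbb R^m$, the map $v\mapsto(\Pi_{\mathcal C}v,\,v-\Pi_{\mathcal C}v)$ is a homeomorphism from $\mathbb R^m$ onto the graph of $\mathcal N_{\mathcal C}$. If $\mathcal C$ is semialgebraic, so is this map. The graph is then semialgebraic of dimension $m$, and $\Pi_{\mathcal C}$ is $C^1$ outside a closed null set. There its derivative $P$ is symmetric with $0\preceq P\preceq I$, since $\Pi_{\mathcal C}$ is the 1-Lipschitz gradient of a convex function.

**(F2) O-minimality.** Call a set or function *definable* if it is described by a first-order formula over $\mathbb R$ using $+,\times,<,\exp$ and real constants. Every definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie, 1996). Every definable family of sets has finite VC dimension (Laskowski, 1992).

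**(F3) Maximal inequality.** Let $\mathcal G$ be a countable class of functions with envelope $\bar G$ whose subgraphs have finite VC dimension. For independent $\omega_j$ and $m\ge2$,

$$\Big\|\sup_{G\in\mathcal G}\Big|\sum_j\big(G(\omega_j)-\mathbb EG(\omega_j)\big)\Big|\Big\|_{L^m}\le C\sqrt m\,\Big\|\Big(\sum_j\bar G(\omega_j)^2\Big)^{1/2}\Big\|_{L^m},$$

where $C$ depends only on the VC dimension. This is the combination of symmetrization, the VC entropy bound and sub-Gaussian chaining (van der Vaart & Wellner, 1996, §§2.2, 2.3 and 2.6).

**(F4) Densities of sums** (Bobkov & Chistyakov, 2014, Theorem 1). If $N$ independent random vectors in $\mathbb R^d$ have densities bounded by $L$, their sum has density bounded by $L(e/N)^{d/2}$.

**(F5) Parametrization** (Binyamini & Novikov, 2019, Theorem 1, refining the Yomdin–Gromov lemma). Let $\mathcal A\subset[0,1]^m$ have dimension $\mu$ and be defined by polynomial equations and strict inequalities whose degrees sum to $D$. Then $\mathcal A$ is the union of the images of at most $\operatorname{poly}_m(D)$ maps $(0,1)^\mu\to\mathcal A$ of class $C^1$ with partial derivatives bounded by $1$. The bound does not depend on the coefficients.

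## B. The reduced objective

Assumptions 4.1 and 4.2 are in force. Let $\Omega=\{\theta\in\Theta:\sigma_r(W)\ge\delta/2\}$, which we may assume nonempty. Let $\Omega'$ be its closed $\delta/4$-neighborhood in $\mathbb R^d$. Then $\Omega'$ is compact, and $\sigma_r(W)\ge\delta/4$ on it. For $z=(x,x')$, define

$$\psi(\theta;z,y)=\min_{h\in K}\big\{\xi\|x-Wh\|^2+\ell(y,a)\big\},\qquad\varphi(\theta)=\frac1n\sum_j\psi(\theta;z_j,y_j),\qquad\bar\varphi=\mathbb E\varphi.$$

Thus $\varphi(\theta)$ is the minimum of $g$ over the codes.

**Lemma B.1** (Regularity). *On $\Omega'$, the minimizer $h$ is unique and $C(1+\|z\|)$-Lipschitz in $\theta$. The gradient $\nabla_\theta\psi$ exists, and its norm and its Lipschitz constant in $\theta$ are at most $C(1+\|z\|^2)$. Both $h$ and $\nabla_\theta\psi$ are locally Lipschitz in $z$.*

*Proof.* The expression in braces is $c$-strongly convex in $h$. Its $h$-gradient is $C(1+\|z\|)$-Lipschitz in $\theta$ and Lipschitz in $z$. Adding the variational inequalities for two minimizers gives the claims about $h$.

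By Danskin's theorem, $\nabla_\theta\psi$ is the $\theta$-gradient of the same expression at the minimizer. That gradient is smooth in $(\theta,h,z)$ and bounded by $C(1+\|z\|)$. It is $C(1+\|z\|^2)$-Lipschitz in $\theta$ and $C(1+\|z\|)$-Lipschitz in $h$. The remaining claims follow. ∎

The same bounds hold on a neighborhood of $\Omega'$, so $\nabla\bar\varphi=\mathbb E\nabla\varphi$.

We describe the minimizer through the normal map of Robinson (1992). Fix $(x',y)$, write $\Pi=\Pi_K$, and put

$$u_\theta(h)=\tfrac12h^TW^TWh+\begin{cases}0&\text{(SMF-W)},\\ \ell(y,\beta^Th+\Gamma^Tx')/(2\xi)&\text{(SMF-H)},\end{cases}$$

$$\Phi_\theta(v)=\nabla u_\theta(\Pi v)+v-\Pi v.$$

The optimal code minimizes $u_\theta(h)-h^TW^Tx$ over $K$. By strong convexity and (F1), $\Phi_\theta$ is a Lipschitz bijection of $\mathbb R^r$, and

$$h=\Pi v,\qquad\text{where }\Phi_\theta(v)=W^Tx.\tag{3}$$

Let $\Sigma$ be the closed null set given by (F1) for $K$. Outside $\Sigma$, the Jacobian of $\Phi_\theta$ is $J_\theta=QP+I-P$, where $Q=\nabla^2u_\theta(\Pi v)\succ0$ and $P$ is the derivative of $\Pi$. If $J_\theta w=0$, taking the inner product with $Pw$ gives

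$$w^TPQPw+w^TP(I-P)w=0.$$

Hence $Pw=0$, and then $w=0$. This holds for every $Q\succ0$, so deforming $Q$ to $I$ shows that $\det J_\theta>0$.

**Lemma B.2** (Smoothness of the mean). *For all $k\ge1$, we have $\|\nabla^k\bar\varphi\|\le(Ck)^{2k}$ on $\Omega'$.*

*Proof.* For complex $a$ with all $|\operatorname{Im}a[i]|\le1$,

$$\operatorname{Re}\Big(1+\sum_ie^{a[i]}\Big)\ge\cos(1)\Big(1+\sum_i|e^{a[i]}|\Big).$$

So $\ell$ extends holomorphically to this strip, with $|\ell|\le C(1+\|a\|)$ and with bounded first and second derivatives. In SMF-W, the logistic term of $\psi$ is therefore holomorphic in $\theta$ on the complex ball of radius $c/(1+\|z\|)$ about any point of $\Omega'$. It is bounded there by $C(1+\|z\|)$.

In both models, what remains of $\psi$ is $\xi\|x\|^2+2\xi\min_{h\in K}\{u_\theta(h)-h^TW^Tx\}$. We average this minimum over $x$. In SMF-W it involves no other random variable. In SMF-H we condition on $(x',y)$, which is independent of $x$. Let $\gamma_\theta$ be the density of $W^Tx\sim N(W^T\mathbb Ex,\sigma^2W^TW)$. By (3) and the change-of-variables formula, the average is

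$$\int_{\mathbb R^r}\big[u_\theta(\Pi v)-(\Pi v)^T\Phi_\theta(v)\big]\,\gamma_\theta(\Phi_\theta(v))\,\det J_\theta(v)\,dv.$$

The projection $\Pi$ does not depend on $\theta$. So the integrand is holomorphic in $\theta$ on the complex ball of radius $c/(1+\|x'\|)$ about any point of $\Omega'$. On that ball, $\Phi_\theta(v)-v$ and $\det J_\theta$ are bounded, and $\operatorname{Re}\,(W^TW)^{-1}\succeq cI$. The integrand is thus bounded by $C(1+\|x'\|)e^{-c\|v\|^2}$. The integral is holomorphic and bounded by $C(1+\|x'\|)$.

Cauchy's estimates bound the $k$th derivatives of both terms by $(Ck)^k(1+\|z\|)^{k+1}$. Since $\mathbb E(1+\|z_j\|)^{k+1}\le(Ck)^k$, we may differentiate under the remaining expectation and average over $j$. ∎

**Lemma B.3** (Fluctuations). *Let $\mathbb G=\sqrt n(\nabla\varphi-\nabla\bar\varphi)$. Let $Y$ be the sum of its supremum norm and its Lipschitz constant on $\Omega'$. Then $\|Y\|_{L^m}\le Cm^{3/2}$ for $m\ge2$. In particular, $\mathbb P(Y>b_n)\le1/n$ for some $b_n=C(\log n)^{3/2}\ge1$.*

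*Proof.* Consider the following functions of $(z,y)$, indexed by $i\le d$ and distinct $\theta,\theta'\in\Omega'$:

$$\partial_i\psi(\theta;\cdot),\qquad\frac{\partial_i\psi(\theta;\cdot)-\partial_i\psi(\theta';\cdot)}{\|\theta-\theta'\|}.$$

They form a definable family that does not depend on $n$. By Lemma B.1, it has envelope $C(1+\|z\|^2)$, whose $L^m$ norm is at most $Cm$. By continuity we may restrict to a countable dense set of parameters. Now (F2), (F3) and Minkowski's inequality give the moment bound. Markov's inequality with $m=\max\{2,\log n\}$ gives the tail bound. ∎

The next lemma is the only place where the symmetry condition on $K$ is used.

**Lemma B.4** (The data move the gradient in every direction). *Fix $\theta_0\in\Omega'$. For each label $y$, there is a set $O_y\subset\mathbb R^{p+q}$ of full measure such that $\nabla_\theta\psi(\cdot\,;\cdot,y)$ is $C^1$ near $(\theta_0,z)$ for every $z\in O_y$. The ranges of the matrices $\partial_z\nabla_\theta\psi(\theta_0;z,y)$, over all $y$ and $z\in O_y$, span $\mathbb R^d$.*

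*Proof.* Write $\theta_0=(W,\beta,\Gamma)$. Let $O_y$ be the open set of $z$ for which the solution $v$ of (3) lies outside $\Sigma$. For each $x'$, the set $\Phi_{\theta_0}(\Sigma)$ is null and $x\mapsto W^Tx$ is onto. So $O_y$ has full measure. The $C^1$ claim follows from the implicit function theorem, because $J_{\theta_0}$ is invertible.

Suppose that $\dot\theta=(\dot W,\dot\beta,\dot\Gamma)$ is orthogonal to all the ranges. Put

$$T_y(z)=\langle\dot\theta,\nabla_\theta\psi(\theta_0;z,y)\rangle=2\xi(Wh-x)^T\dot Wh+\nabla\ell(y,a)^T\dot a,\tag{4}$$

where

$$\dot a=\begin{cases}(\dot W\beta+W\dot\beta)^Tx+\dot\Gamma^Tx'&\text{(SMF-W)},\\ \dot\beta^Th+\dot\Gamma^Tx'&\text{(SMF-H)}.\end{cases}$$

The function $T_y$ is locally Lipschitz and has zero gradient almost everywhere, so it is constant. We show that $\dot\theta=0$.

*Step 1: the logistic term in SMF-W.* Here $h$ does not depend on $y$, so $T_0-T_y=\dot a[y]$ for $y\ge1$. This linear function of $z$ is constant. Hence $\dot W\beta+W\dot\beta=0$ and $\dot\Gamma=0$, and the second term of (4) vanishes.

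*Step 2: reduction to a change of basis.* In either model, adding a vector of $\ker W^T$ to $x$ now changes neither $h$ nor the second term of (4). Hence $\dot Wh\perp\ker W^T$. Every $h\in K$ occurs, by (3), and $K$ spans $\mathbb R^r$. Therefore $\dot W=WA$ for some $A\in\mathbb R^{r\times r}$.

*Step 3: the change of basis preserves $K$.* Fix $(x',y)$ and put $\nu=W^Tx-\nabla u_{\theta_0}(h)$. As $x$ varies, $(h,\nu)$ runs through the whole graph of $\mathcal N_K$. By (4), $T_y$ equals $-2\xi\nu^TAh$ plus a function of $(h,x',y)$. Comparing $(h,\nu)$ with $(h,0)$ gives

$$\nu^TAh=0\qquad\text{for all }h\in K,\ \nu\in\mathcal N_K(h).$$

Let $w(t)=e^{tA}w_0$ with $w_0\in K$, and let $\varrho(t)=\|w-\Pi w\|^2$. Then

$$\varrho'=2(w-\Pi w)^TAw=2(w-\Pi w)^TA(w-\Pi w),$$

so $|\varrho'|\le2\|A\|_2\varrho$. Since $\varrho(0)=0$, we get $\varrho\equiv0$. Thus $e^{tA}K=K$ for every real $t$. Assumption 4.1 forces $A=0$, so $\dot W=0$.

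*Step 4: the remaining blocks.* In SMF-W, Step 1 now gives $W\dot\beta=0$, so $\dot\beta=0$. In SMF-H, for each $y$ the expression $\nabla\ell(y,a)^T\dot a$ is constant as a function of $(h,x')\in K\times\mathbb R^q$. Subtracting the expressions for the labels $0$ and $y$ shows that $\dot a[y]$ is constant. Since $K$ has interior, $\dot\beta=0$ and $\dot\Gamma=0$. ∎

**Lemma B.5** (Small-ball bound). *There is a single event $E_0$, with $\mathbb P(E_0^c)\le Ce^{-cn}$, such that for all $\theta\in\Omega'$, $w\in\mathbb R^d$ and $t>0$,*

$$\mathbb P\big(E_0,\ \|\sqrt n\,\nabla\varphi(\theta)-w\|\le t\big)\le Ct^d.$$

*Proof.* For bounded $n$ we may take $E_0=\emptyset$, so assume that $n$ is large. Fix $\theta_0\in\Omega'$. By Lemma B.4, there are labels $y^i$, points $z^i\in O_{y^i}$ and unit vectors $v^i$, for $i\le d$, such that the vectors $\partial_z\nabla_\theta\psi(\theta_0;z^i,y^i)v^i$ are the columns of an invertible matrix $J$. Consider the cylinders

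$$B_i=\{z^i+\tau_iv^i+w^i:\ |\tau_i|<c,\ w^i\perp v^i,\ \|w^i\|<c\}.$$

Take $c$ small and $\theta$ in a small neighborhood $U$ of $\theta_0$. For any fixed $w^1,\dots,w^d$, the map

$$\tau\mapsto\sum_{i=1}^d\nabla_\theta\psi(\theta;z^i+\tau_iv^i+w^i,y^i)\tag{5}$$

then has derivative within $\sigma_d(J)/2$ of $J$ on its cube of definition. So it is injective with a $C$-Lipschitz inverse.

Split the samples into $\lfloor n/d\rfloor$ groups of size $d$ and a remainder. Call a group *good* if, for every $i$, its $i$th sample lies in $B_i$ and has label $y^i$. By Assumption 4.2, the groups are good independently, each with probability at least $c$. Hence the event $E_U$ that at least $cn$ groups are good has probability at least $1-e^{-cn}$.

Condition on which groups are good. The groups and the remainder stay independent, and the features in a good group have joint density at most $C$. By (5) and Fubini's theorem, for $\theta\in U$ the sum of $\nabla_\theta\psi$ over a good group has density at most $C$. On $E_U$, fact (F4) then bounds the conditional density of $n\nabla\varphi(\theta)$ by $Cn^{-d/2}$, since adding the other independent terms cannot increase its supremum. So $\sqrt n\nabla\varphi(\theta)$ has conditional density at most $C$.

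Cover $\Omega'$ by finitely many such neighborhoods $U$, chosen independently of $n$, and put $E_0=\bigcap_UE_U$. ∎

## C. Local landscape analysis

### C.1. Covering the near-stationary set

Define $s(\theta)=\operatorname{dist}(0,\nabla\varphi(\theta)+\mathcal N_\Theta(\theta))$ and

$$E=E_0\cap\{Y\le b_n\}\cap\Big\{\sum_j\|z_j\|^2\le Cn\Big\}.$$

Lemmas B.3 and B.5 and Chebyshev's inequality give $\mathbb P(E^c)\le C/n$.

**Lemma C.1** (Charts). *For every $R\ge1$, there are at most $\Lambda$ deterministic maps $(\theta_i,\nu_i)$ from $(0,1)^d$ to the graph of $\mathcal N_\Theta$ with the following properties.*

1. *The map $\theta_i$ takes values in $\Omega'$ and is $C$-Lipschitz.*
2. *The map $\sqrt n(\nabla\bar\varphi(\theta_i)+\nu_i)$ is $CR$-Lipschitz.*
3. *The images contain every point $(\theta,\nu)$ of the graph with $\theta\in\Omega$ and $\sqrt n\|\nabla\bar\varphi(\theta)+\nu\|\le R$.*

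*Neither $\Lambda$ nor $C$ depends on $R$.*

*Proof.* Let $D=\lceil\log n\rceil$. Cover $\Omega$ by at most $CD^{2d}$ closed balls $Q\subset\Omega'$ of radius $c/D^2$. Let $P_Q$ be the Taylor polynomial of degree $D$ of $\nabla\bar\varphi$ at the center of $Q$. By Lemma B.2, the derivative of $\nabla\bar\varphi-P_Q$ on $Q$ has norm at most

$$(C(D+2))^{2D+4}(c/D^2)^D\le e^{-D}\le1/n,$$

provided $c$ is small. Hence $\nabla\bar\varphi-P_Q$ is bounded by $1/n$ and is $(1/n)$-Lipschitz on $Q$. Put

$$\mathcal A_Q=\Big\{(\theta,v):\ \theta\in Q\cap\Theta,\ \|v\|\le2,\ \frac R{\sqrt n}v-P_Q(\theta)\in\mathcal N_\Theta(\theta)\Big\}.$$

This set lies in a fixed bounded cube. It maps injectively and polynomially into the graph of $\mathcal N_\Theta$, so its dimension is at most $d$ by (F1). Substitute $Rv/\sqrt n-P_Q(\theta)$ into a fixed semialgebraic description of that graph. This writes $\mathcal A_Q$ as a union of at most $C$ sets of the type in (F5), each with degree sum at most $CD$.

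After rescaling the cube, (F5) covers $\mathcal A_Q$ by at most $CD^C$ maps $(\theta_i,v_i):(0,1)^d\to\mathcal A_Q$ that are $C$-Lipschitz. Charts of lower dimension are given dummy variables. Set $\nu_i=Rv_i/\sqrt n-P_Q(\theta_i)$. Then

$$\sqrt n(\nabla\bar\varphi(\theta_i)+\nu_i)=Rv_i+\sqrt n(\nabla\bar\varphi-P_Q)(\theta_i),$$

which proves property 2. A point as in property 3 with $\theta\in Q$ has $\sqrt n\|P_Q(\theta)+\nu\|\le R+1\le2R$, so it comes from a point of $\mathcal A_Q$. ∎

The following estimate is the core of the paper.

**Proposition C.2.** *For $\varepsilon>0$, put $\bar t=\min\{1,\varepsilon\sqrt n\}$. There is an integer-valued random variable $N_\varepsilon\ge0$ with $\mathbb E[N_\varepsilon\mathbf 1_E]\le\Lambda$, uniformly in $\varepsilon$, such that the following holds on $E$. The set $\{\theta\in\Omega:s(\theta)\le\varepsilon\}$ is covered by $N_\varepsilon$ sets of diameter at most $C\bar t$, on each of which $\varphi$ oscillates by at most $Cb_n\varepsilon\bar t$.*

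*Proof.* Let $t=\varepsilon\sqrt n$, and apply Lemma C.1 with $R=b_n+t$. Divide the domain of each chart into $\lceil1/\bar t\rceil^d$ equal cubes. On $E$, the map

$$V_i=\sqrt n(\nabla\varphi(\theta_i)+\nu_i)=\sqrt n(\nabla\bar\varphi(\theta_i)+\nu_i)+\mathbb G(\theta_i)$$

is $CR$-Lipschitz. Since $R\bar t\le2b_nt$, it varies by at most $C_1b_nt$ on each cube, for a fixed constant $C_1$.

Call a cube *active* if $\|V_i\|\le(C_1+1)b_nt$ at its center, and let $N_\varepsilon$ count the active cubes over all charts. The charts are deterministic, so Lemma B.5 applies at each center. Thus

$$\mathbb E[N_\varepsilon\mathbf 1_E]\le\Lambda\,(2/\bar t)^d\min\{1,C(b_nt)^d\}\le C\Lambda b_n^d,$$

and the right side is again of the form $\Lambda$.

Now work on $E$. If $\theta\in\Omega$ and $s(\theta)\le\varepsilon$, some $\nu\in\mathcal N_\Theta(\theta)$ satisfies $\sqrt n\|\nabla\varphi(\theta)+\nu\|\le t$. Then $\sqrt n\|\nabla\bar\varphi(\theta)+\nu\|\le R$. So $(\theta,\nu)$ lies in the image of a cube, and that cube is active. The images of the active cubes under the maps $\theta_i$ therefore form a cover by sets of diameter at most $C\bar t$.

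Finally, join two points of an active cube by a segment, with image $(\theta(\tau),\nu(\tau))$ for $\tau\in[0,1]$. The curve $\theta(\cdot)$ is $C\bar t$-Lipschitz and stays in $\Theta$. For fixed $\tau$, the function $\tau'\mapsto\langle\nu(\tau),\theta(\tau')\rangle$ is maximal at $\tau'=\tau$. Hence $\langle\nu(\tau),\theta'(\tau)\rangle=0$ for almost every $\tau$. Since $\|V_i\|\le Cb_nt$ on the cube,

$$\Big|\frac d{d\tau}\varphi(\theta(\tau))\Big|=\big|\langle\nabla\varphi(\theta(\tau))+\nu(\tau),\theta'(\tau)\rangle\big|\le\frac{Cb_nt}{\sqrt n}\,\bar t=Cb_n\varepsilon\bar t$$

almost everywhere. Integration gives the oscillation bound. ∎

We next restore the codes. Let $H(\theta)$ be the matrix of optimal codes.

**Lemma C.3.** *On $E$, the function $g$ is bounded by $C$ and has a $C$-Lipschitz gradient on the feasible set, and $H(\theta)/\sqrt n$ is $C$-Lipschitz on $\Omega$. Moreover, every feasible $Z$ with $\theta\in\Omega$ satisfies*

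$$\frac{\|H-H(\theta)\|}{\sqrt n}\le CS(Z),\qquad0\le g(Z)-\varphi(\theta)\le CS(Z)^2,\qquad s(\theta)\le CS(Z).\tag{6}$$

*Proof.* The loss of sample $j$ is at most $C(1+\|z_j\|^2)$. Its second derivative in a direction $\dot Z$ has absolute value at most $C(1+\|z_j\|^2)\|\dot\theta\|^2+C\|\dot h_j\|^2$. Averaging over $j$ proves the claims about $g$. Lemma B.1 gives the claim about $H(\theta)$.

For $\theta\in\Omega$, the function $g$ is $c$-strongly convex in $H/\sqrt n$. With $\Delta=\|H-H(\theta)\|/\sqrt n$, this gives

$$0\le g(Z)-\varphi(\theta)\le S(Z)\Delta-c\Delta^2.$$

The first two bounds in (6) follow. Since $\nabla\varphi(\theta)$ equals $\nabla_\theta g$ at the optimal codes, $s(\theta)\le S(Z)+C\Delta$. This gives the third bound. ∎

### C.2. Proof of Theorem 4.4

Let $N=\liminf_{i\to\infty}N_{2^{-i}}$. Fatou's lemma gives $\mathbb E[N\mathbf 1_E]\le\Lambda$. So the event $E\cap\{N\le\Lambda/\zeta\}$ has probability at least $1-\zeta-C/n$. We work on this event.

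**(i)** By (6), a stationary point with $\theta\in\Omega$ has $H=H(\theta)$ and $s(\theta)=0$. By Proposition C.2, the zeros of $s$ in $\Omega$ can be covered by $N$ sets of arbitrarily small diameter. There are therefore at most $N$ of them.

**(ii)** Let $Z_\star$ be stationary with $\sigma_r(W_\star)\ge\delta$, so that $N\ge1$. Suppose that, for some $\tau>0$, the set

$$\{\theta\in\Omega:\ s(\theta)<\tau\|\theta-\theta_\star\|\}$$

accumulates at $\theta_\star$. For fixed data this set is definable. By (F2), the distances of its points from $\theta_\star$ fill an interval $(0,t_0)$. For small $\varepsilon$, every number in $(0,\varepsilon/\tau)$ is thus the distance from $\theta_\star$ to a point of $\Omega$ with $s\le\varepsilon$. Proposition C.2 gives

$$\varepsilon/\tau\le N_\varepsilon\cdot C\varepsilon\sqrt n,\qquad\text{and hence}\qquad\tau\ge\frac1{CN\sqrt n}.$$

All points of $\Theta$ near $\theta_\star$ lie in $\Omega$. It follows that $s(\theta)\ge\|\theta-\theta_\star\|/(2CN\sqrt n)$ near $\theta_\star$. By Lemma C.3,

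$$\|Z-Z_\star\|_n\le C\|\theta-\theta_\star\|+\frac{\|H-H(\theta)\|}{\sqrt n}\le CN\sqrt n\,S(Z).$$

So, for feasible $Z$ near $Z_\star$,

$$S(Z)\ge\tau_0\|Z-Z_\star\|_n,\qquad\tau_0=\frac c{N\sqrt n}.\tag{7}$$

Choose the constant in $M$ so that $M\ge N$ and $\rho\le n\tau_0/4$ on our event. This proves (i) and (ii).

**(iii)** We use the standard Ekeland-type argument (see Drusvyatskiy et al., 2014). Suppose that $Z$ is feasible, that $t=\|Z-Z_\star\|_n>0$ is small, and that $g(Z)-g(Z_\star)<\tau_0t^2/4$. Let $Z'$ minimize $g+(\tau_0t/2)\|\cdot-Z\|_n$ over the feasible points within distance $2t$ of $Z_\star$.

Since $g(Z')\ge g(Z_\star)$, comparison with $Z$ gives $\|Z'-Z\|_n<t/2$. The distance constraint is therefore inactive, and optimality gives $S(Z')\le\tau_0t/2$. But $\|Z'-Z_\star\|_n>t/2$, which contradicts (7). Hence $f(Z)-f(Z_\star)\ge n\tau_0t^2/4\ge\rho t^2$.

**(iv)** Let $G$ be the numerator of the claimed bound. Fix a closed $\|\cdot\|_n$-ball about $Z_\star$ on which (iii) holds, and let $Z'$ minimize $F$ over its feasible points. By convexity of the penalty,

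$$0\ge F(Z')-F(Z_\star)\ge\rho\|Z'-Z_\star\|_n^2-G\|Z'-Z_\star\|_n.$$

So $\|Z'-Z_\star\|_n\le G/\rho$. For small penalties, $Z'$ is interior to the ball and is therefore a local minimizer on $\mathcal Z$. ∎

### C.3. Proof of Proposition 4.3

Write $\varsigma=\sigma_r(H)$, $R_1=\|WH-X\|_2$ and $R_2=\|\sum_jx_j\nabla\ell(y_j,a_j)^T\|_2$. Differentiating twice and discarding the nonnegative terms involving $\nabla^2\ell$ gives

$$\nabla^2f[\dot Z,\dot Z]\ge2\xi\|\dot WH+W\dot H\|^2-4\xi R_1\|\dot W\|\|\dot H\|-2R_2\|\dot W\|\|\dot\beta\|.$$

The three terms satisfy

$$\begin{aligned}
2\xi\|\dot WH+W\dot H\|^2&\ge\xi\varsigma^2\|\dot W\|^2-2\xi\|W\|_2^2\|\dot H\|^2,\\
4\xi R_1\|\dot W\|\|\dot H\|&\le\tfrac14\xi\varsigma^2\|\dot W\|^2+16\xi R_1^2\varsigma^{-2}\|\dot H\|^2,\\
2R_2\|\dot W\|\|\dot\beta\|&\le\tfrac14\xi\varsigma^2\|\dot W\|^2+4R_2^2\xi^{-1}\varsigma^{-2}\|\dot\beta\|^2.
\end{aligned}$$

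Adding the Hessian of the penalty proves the claim. ∎

## D. Analysis of BCD

### D.1. Proof of Theorem 4.5

Work on $E$, where $L_i\le Cn_i$. In the coordinates $(\theta,H/\sqrt n)$, BCD is block projected gradient descent on $g$ with step sizes $n_i\eta_i$. By (2), these lie in $[c,C]$ and do not exceed the reciprocals of the block Lipschitz constants of $g$.

We use the two standard estimates for this method (Bolte et al., 2014). If block $i$ moves by $\Delta_i$, the descent lemma shows that $g$ decreases by at least $\|\Delta_i\|^2/(2n_i\eta_i)$. Also, $-\Delta_i/(n_i\eta_i)-\nabla_ig$ is a normal vector at the new value of the block, where the gradient is taken just before the move. Since $\nabla g$ is $C$-Lipschitz, $S(Z_k)\le C\|Z_k-Z_{k-1}\|_n$. Every run therefore satisfies

$$g(Z_{k-1})-g(Z_k)\ge c\|Z_k-Z_{k-1}\|_n^2\ge c\,S(Z_k)^2.\tag{8}$$

**(i)** Since $g$ is bounded, at most $C$ iterations have $S(Z_k)>1$. For $u=2^{-i}\le1$, let

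$$I_u=\{k\ge1:\ \sigma_r(W_k)\ge\delta,\ u/2<S(Z_k)\le u\}.$$

By (6), there is a fixed constant $C_2$ such that $s(\theta_k)\le C_2u$ and $0\le g(Z_k)-\varphi(\theta_k)\le C_2u^2$ for $k\in I_u$. Note that $u\le\min\{1,u\sqrt n\}$. By Proposition C.2, the values $g(Z_k)$ with $k\in I_u$ therefore lie in $N_{C_2u}$ intervals of length $Cb_nu\min\{1,u\sqrt n\}$. By (8), any two of these values differ by at least $cu^2$. Hence

$$|I_u|\le Cb_nN_{C_2u}\min\{1/u,\sqrt n\}.$$

The right side does not depend on the run. Summing over dyadic $u\in(\varepsilon,1]$ bounds the count in the theorem, for all runs at once, by a random variable $T$ with

$$\mathbb E[T\mathbf 1_E]\le C+\Lambda\sum_u\min\{1/u,\sqrt n\}\le\Lambda\min\{1/\varepsilon,\ \sqrt n\log(2/\varepsilon)\}.$$

Markov's inequality proves (i).

**(ii)** Work on the event of Appendix C.2. By (8), the increments and the values $S(Z_k)$ tend to zero. The limit points of the run thus form a connected set of stationary points with $\sigma_r(W)\ge\delta$. There are finitely many such points, so $Z_k$ converges to one of them, say $Z_\star$.

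Put $D_k=g(Z_k)-g(Z_\star)\ge0$. For large $k$, smoothness and (7) give

$$D_k\le S(Z_k)\|Z_k-Z_\star\|_n+C\|Z_k-Z_\star\|_n^2\le C\tau_0^{-2}S(Z_k)^2.$$

With (8), this yields $D_k\le(1+c\tau_0^2)^{-1}D_{k-1}$. Finally, (7) and (8) give $\|Z_k-Z_\star\|_n^2\le C\tau_0^{-2}D_{k-1}$. ∎

### D.2. Proof of Theorem 4.6

Both assumptions hold, and we take $\delta=1$. Writing $W=w\in\mathbb R^2$, we have

$$\varphi(w)=\log2+\frac1n\sum_j\operatorname{dist}(x_j,[-w,w])^2.$$

This function is nonincreasing along rays from the origin. Let $w(\omega)=(\cos\omega,\sin\omega)$ and $\chi(\omega)=\varphi(w(\omega))$. By rotational invariance, $\bar\varphi$ is constant on the unit circle. Hence

$$\chi'(\omega)=n^{-1/2}\langle\mathbb G(w(\omega)),w'(\omega)\rangle,$$

so $\chi'$ is $(Y/\sqrt n)$-Lipschitz. By Lemma B.3 with $m=2$, we have $Y\le C$ with probability at least $0.95$. Also,

$$\chi'(0)=-\frac2n\sum_j\Pi_K(x_j[1])\,x_j[2].$$

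By the central limit theorem, $|\chi'(0)|\ge c/\sqrt n$ with probability at least $0.95$ for large $n$. We work on both events.

**(i)** Some global minimizer of $\varphi$ has the form $w(\omega_\star)$, and then $\chi'(\omega_\star)=0$. Along the circle, with optimal codes and $\omega$ near $\omega_\star$,

$$f(Z)-f(Z_\star)=n\big(\chi(\omega)-\chi(\omega_\star)\big)\le C\sqrt n\,|\omega-\omega_\star|^2\le C\sqrt n\,\|Z-Z_\star\|_n^2.$$

**(ii)** Start at $w(0)$ with optimal codes. Use $\eta_1=1/(2n)$ and $\eta_2=1/2$, which satisfy (2). For $w$ on the circle, the $H$-update returns the optimal codes $\Pi_K(w^Tx_j)$. The next $W$-update is then $\Pi_{\mathcal C_1}(w-\nabla\varphi(w)/2)$.

The radial derivative of $\varphi$ is nonpositive. So this update stays on the circle and changes the angle by at most $|\chi'(\omega_k)|/2$. Consequently,

$$|\chi'(\omega_{k+1})|\ge(1-C/\sqrt n)\,|\chi'(\omega_k)|,\qquad\text{and so}\qquad|\chi'(\omega_k)|\ge cn^{-1/2}e^{-Ck/\sqrt n}.$$

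To bound the gap, move $w(\omega_k)$ along the circle by an angle $u\in(0,1]$ in the descending direction, keeping the other blocks fixed. Since $\|\nabla\varphi\|\le C$ on the circle,

$$\operatorname{Gap}(Z_k)\ge n\big(|\chi'(\omega_k)|\sin u-C(1-\cos u)\big).$$

Taking $u=c|\chi'(\omega_k)|$ gives $\operatorname{Gap}(Z_k)\ge cn|\chi'(\omega_k)|^2\ge ce^{-Ck/\sqrt n}$. ∎
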